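\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf Stability of the SVRG: A Short Proof by Counting Reference Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Variance Reduced Gradient (SVRG) method corrects each stochastic gradient with gradients taken at an earlier iterate. Lei, Wang and Yuan recently bounded its on-average model stability for smooth convex losses by the training errors along the trajectory. Their proof combines two nested weighted recursions through a Lyapunov function. We give a short proof of their theorem, with the same hypotheses and smaller constants, that needs neither the weights nor the Lyapunov function. It rests on a count: apart from the initialization, an iterate serves as the reference point for one step on average. The count gives a single inequality comparing any two runs of SVRG. Two runs on neighboring datasets yield the stability theorem. Holding one run at an empirical minimizer yields the convergence theorem, and the excess population risk bound follows. The same count applies to SAGA. We also treat SVRG for strongly convex losses.
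\end{abstract}

\section{Introduction}
Variance reduction methods such as SVRG~\citep{jz} and SAGA~\citep{saga} speed up stochastic gradient descent (SGD) by reusing old gradients. This memory complicates their generalization analysis. When one training example is replaced, the change reaches a later step both through the current iterate and through the stored gradients, so the usual stability argument for SGD~\citep{hrs,ly} does not apply directly.

Lei, Wang and Yuan~\citep{lwy} overcame this obstacle. Their main theorem~\citep[Theorem~4.1]{lwy} concerns nonnegative, convex, $\alpha$-smooth losses and step sizes $\eta\le 1/(2\alpha)$. Run SVRG for $t$ epochs of length $m$ on two random samples of size $n$ that differ in one example. In the notation of Section~\ref{sec:setup}, they prove that the two final iterates satisfy
\begin{equation}\label{eq:lwy}
\E\|\bx_m^{t+1}-\widetilde\bx_m^{t+1}\|^2
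\le \frac{16e\alpha m\eta^2}{n}L(\bw_1)
+\frac{8e\alpha(4+mt/n)\eta^2}{n}\sum_{l=1}^t\sum_{k=0}^{m-1}\E L_S(\bx_k^{l+1}).
\end{equation}
The purpose of this paper is to simplify the proof. Our contributions are the following.
\begin{itemize}
\item[1).] We prove Eq.~\eqref{eq:lwy} on the whole range $\eta\le1/(2\alpha)$, with smaller constants and at every inner iterate. The only outside facts used are two textbook inequalities for smooth functions.
\item[2).] We show that stability and convergence are two cases of one comparison inequality, valid for both SVRG and SAGA. It replaces the four Lyapunov arguments that~\citep{lwy} gives for these results in the convex case.
\item[3).] We recover the strongly convex stability bound for SVRG from the same one-step estimate. The bound no longer grows with the number of epochs, which removes a logarithm from the excess risk bound of~\citep{lwy}.
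\end{itemize}

The idea is to sum over the whole run before estimating the effect of the replaced example. All steps then have equal weight, and the cost of using an old gradient can be charged to the time at which the corresponding iterate was visited. Each iterate is charged once on average, and coercivity pays this charge for every example that the two datasets share. Only the replaced example is left, and its contribution is absorbed by the largest mean squared distance along the run.

Section~\ref{sec:rw} describes earlier work and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:stab} contains the entire proof of the main theorem. Sections~\ref{sec:epr} and~\ref{sec:saga} draw the consequences for excess risk and for SAGA, and Section~\ref{sec:conclusion} concludes. Strong convexity is treated in Appendix~\ref{app:sc}.

\section{Related Work}\label{sec:rw}
\noindent\textbf{Algorithmic stability.}
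The stability approach to generalization~\citep{be} was brought to SGD by Hardt, Recht and Singer~\citep{hrs}, who coupled two runs and used coercivity on the shared examples. Lei and Ying~\citep{ly} introduced on-average model stability and replaced Lipschitz constants by training errors through the self-bounding property~\citep{sst}. Like~\citep{lwy}, we work in this framework. Closing an estimate by means of the largest distance along a trajectory is a familiar device; see~\citep{slb} for inexact gradient methods and~\citep{wlyz} for stability. In a study of momentum, Lei, Wang and Yuan~\citep{lwy2} control a different kind of memory by weighted sums of past gradient differences. The proof in~\citep{lwy} is the only earlier proof of Eq.~\eqref{eq:lwy} that we know.

\medskip
\noindent\textbf{Variance reduction methods.}
Our second-moment estimate is that of Johnson and Zhang~\citep{jz}, applied to the difference of two runs. Hofmann et al.~\citep{hllm} treat SAGA and a variant of SVRG as instances of one memorization scheme. Summing the errors of a gradient estimator over time also appears in convergence analysis, for example in~\citep{des}. Zhu, Heath and Mitra~\citep{zhm} recently gave a short Lyapunov analysis of SAGA and related methods. These works study optimization on a fixed dataset.

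\section{Problem Setup}\label{sec:setup}
Let $S=(\bz_1,\ldots,\bz_n)$ be an i.i.d.\ sample from a distribution $\mathbb P$. For a loss $\ell(\bw;\bz)$ with $\bw\in\R^d$, the population and empirical risks are
\[
L(\bw):=\E_{\bz\sim\mathbb P}\,\ell(\bw;\bz),\qquad
L_S(\bw):=\frac1n\sum_{j=1}^n\ell(\bw;\bz_j).
\]
We write $\E_A$ for expectation over the random choices of an algorithm $A$ with the data fixed, and $\E$ for expectation over everything. A function is $\alpha$-smooth if its gradient is $\alpha$-Lipschitz.

\subsection{Stability and Generalization}
\begin{definition}[On-average model stability~\citep{ly}]
For $i\in[n]:=\{1,\ldots,n\}$, let $S^{(i)}$ be $S$ with $\bz_i$ replaced by an independent copy $\bz_i'$. An algorithm $A$ is on-average model $\epsilon$-stable if
$\frac1n\sum_{i}\E\|A(S)-A(S^{(i)})\|^2\le\epsilon^2$,
where both runs use the same random choices.
\end{definition}

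We need the following standard facts. If $f:\R^d\to\R$ is convex and $\alpha$-smooth, then by~\citep[Theorem~2.1.5]{nes}, for all $\bu,\bv$,
\begin{align}
\langle\bu-\bv,\nabla f(\bu)-\nabla f(\bv)\rangle
&\ge\frac1\alpha\|\nabla f(\bu)-\nabla f(\bv)\|^2,\label{eq:coercive}\\
f(\bu)-f(\bv)-\langle\nabla f(\bv),\bu-\bv\rangle
&\ge\frac1{2\alpha}\|\nabla f(\bu)-\nabla f(\bv)\|^2.\label{eq:bregman}
\end{align}
We call Eq.~\eqref{eq:coercive} coercivity. If $f$ is nonnegative and $\alpha$-smooth, then $0\le f(\bu-\nabla f(\bu)/\alpha)\le f(\bu)-\|\nabla f(\bu)\|^2/(2\alpha)$. This is the self-bounding property~\citep{sst}:
\begin{equation}\label{eq:self}
\|\nabla f(\bu)\|^2\le2\alpha f(\bu).
\end{equation}
The main theorem uses only Eqs.~\eqref{eq:coercive} and~\eqref{eq:self}. The next lemma is used afterwards, to pass from stability to risk.

\begin{lemma}[\citep{ly}]\label{lem:gen}
Suppose every $\ell(\cdot;\bz)$ is nonnegative and $\alpha$-smooth, and $A$ is on-average model $\epsilon$-stable. Then for all $\gamma>0$,
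\[
\E L(A(S))\le\Big(1+\frac\alpha\gamma\Big)\E L_S(A(S))+\frac{\alpha+\gamma}{2}\epsilon^2.
\]
\end{lemma}
\begin{proof}
Smoothness, Young's inequality and Eq.~\eqref{eq:self} give
$\ell(\bu;\bz_i)\le(1+\frac\alpha\gamma)\ell(\bv;\bz_i)+\frac{\alpha+\gamma}2\|\bu-\bv\|^2$.
Put $\bv=A(S)$ and $\bu=A(S^{(i)})$, which has the law of $A(S)$ and is independent of $\bz_i$. Take expectations and average over $i$.
\end{proof}

\subsection{The SVRG Method}
Fix a step size $\eta>0$, an epoch length $m\ge1$ and a deterministic initial point $\bw_1=\bx_m^1$. Epoch $l=1,2,\ldots$ has reference point $\bw_l$. It starts from $\bx_0^{l+1}=\bx_m^l$ (option~I) or from $\bx_0^{l+1}=\bw_l$ (option~II). For $k=0,\ldots,m-1$, it draws a fresh uniform index $j\in[n]$ and sets
\[
\bx_{k+1}^{l+1}=\bx_k^{l+1}-\eta\big(\nabla\ell(\bx_k^{l+1};\bz_j)-\nabla\ell(\bw_l;\bz_j)+\nabla L_S(\bw_l)\big).
\]
It then draws a fresh uniform $k\in\{0,\ldots,m-1\}$ and sets $\bw_{l+1}=\bx_k^{l+1}$. As in~\citep{lwy}, option~I is used for convex losses and option~II for strongly convex losses.

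Under option~I the epochs join into one sequence $\bx_{(l-1)m+k}:=\bx_k^{l+1}$, with $\bx_0=\bw_1$. Step $s\ge0$ draws an index $i_s$ and uses a reference point $\bx_{r(s)}$. In the first epoch $r(s)=0$. Later, $r(s)$ is uniform over the $m$ steps of the preceding epoch and independent of that epoch's iterates.

\section{Stability Analysis of SVRG}\label{sec:stab}
\paragraph{Technical Strategies.}
Consider two runs $(\bx_s)$ and $(\widetilde\bx_s)$ with the same random choices, on fixed datasets $(\bz_j)$ and $(\widetilde\bz_j)$. Put
\[
\delta_s:=\bx_s-\widetilde\bx_s,\qquad
\ba_{s,j}:=\nabla\ell(\bx_s;\bz_j)-\nabla\ell(\widetilde\bx_s;\widetilde\bz_j),\qquad
q_s:=\frac1n\sum_{j=1}^n\|\ba_{s,j}\|^2,
\]
and $\bar\ba_s:=\frac1n\sum_j\ba_{s,j}$. We first bound the distance between the runs by an expression in which the reference points no longer occur. This requires no convexity or smoothness.

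\begin{lemma}[Comparison of two runs]\label{lem:compare}
For SVRG with option~I, any two datasets, any two initial points and any integer $\tau\ge0$,
\begin{equation}\label{eq:compare}
\E_A\|\delta_\tau\|^2\le\|\delta_0\|^2+2m\eta^2q_0
+\frac1n\sum_{s<\tau}\sum_{j=1}^n\E_A\big[4\eta^2\|\ba_{s,j}\|^2-2\eta\langle\delta_s,\ba_{s,j}\rangle\big].
\end{equation}
\end{lemma}
\begin{proof}
We have $\delta_{s+1}=\delta_s-\eta\bv_s$ with
$\bv_s=\ba_{s,i_s}-(\ba_{r(s),i_s}-\bar\ba_{r(s)})$.
Given the choices made before $i_s$, the bracket is centered and has second moment at most $q_{r(s)}$. So $\bv_s$ has conditional mean $\bar\ba_s$ and conditional second moment at most $2q_s+2q_{r(s)}$. Hence
\begin{equation}\label{eq:step}
\E_A\|\delta_{s+1}\|^2\le\E_A\big[\|\delta_s\|^2-2\eta\langle\delta_s,\bar\ba_s\rangle+2\eta^2q_s+2\eta^2q_{r(s)}\big].
\end{equation}
For $s<m$ we have $q_{r(s)}=q_0$. For $s\ge m$, $\E_Aq_{r(s)}$ is the average of $\E_Aq_k$ over the steps $k$ of the preceding epoch. A given $k$ enters $m$ of these averages, each time with weight $1/m$ and with $s>k$. Therefore
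\begin{equation}\label{eq:count}
\sum_{s<\tau}\E_Aq_{r(s)}\le mq_0+\sum_{k<\tau}\E_Aq_k.
\end{equation}
Sum Eq.~\eqref{eq:step} over $s<\tau$ and insert Eq.~\eqref{eq:count}.
\end{proof}

The main theorem follows by applying the lemma to neighboring datasets.

\begin{theorem}[Stability bounds]\label{thm:main}
Suppose every $\ell(\cdot;\bz)$ is nonnegative, convex and $\alpha$-smooth, and $\eta\le1/(2\alpha)$. Fix $i\in[n]$, and let $(\bx_s)$ and $(\widetilde\bx_s)$ be the runs of SVRG with option~I on $S$ and $S^{(i)}$, both started at $\bw_1$. Then for every integer $T\ge1$,
\begin{equation}\label{eq:main}
\max_{0\le\tau\le T}\E\|\bx_\tau-\widetilde\bx_\tau\|^2
\le\frac{16\alpha\eta^2}{n}\Big(mL(\bw_1)+\Big(2+\frac Tn\Big)\sum_{s<T}\E L_S(\bx_s)\Big).
\end{equation}
In particular, Eq.~\eqref{eq:lwy} holds for every $t\ge1$.
\end{theorem}
\begin{proof}
Fix the data and let $D:=\max_{\tau\le T}\E_A\|\delta_\tau\|^2$. It is finite because $\E_A$ is a finite average. In Eq.~\eqref{eq:compare} we have $\delta_0=0$ and $q_0=\|\ba_{0,i}\|^2/n$. Every summand with $j\ne i$ is nonpositive, by Eq.~\eqref{eq:coercive} and $4\eta^2\le2\eta/\alpha$. For $j=i$, use
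\[
-\frac{2\eta}{n}\langle\delta_s,\ba_{s,i}\rangle\le\frac{\|\delta_s\|^2}{2T}+\frac{2T\eta^2}{n^2}\|\ba_{s,i}\|^2.
\]
Maximizing over $\tau\le T$ gives
\begin{equation}\label{eq:absorb}
D\le\frac D2+\frac{2\eta^2}{n}\Big(m\|\ba_{0,i}\|^2+\Big(2+\frac Tn\Big)\sum_{s<T}\E_A\|\ba_{s,i}\|^2\Big).
\end{equation}

Now let the data be random. Given $(\bz_j)_{j\ne i}$ and the algorithm's choices, the vectors $\nabla\ell(\bx_s;\bz_i)$ and $\nabla\ell(\widetilde\bx_s;\bz_i')$ are the values of one function at $\bz_i$ and at $\bz_i'$, so they are i.i.d. Since $\E\|X-X'\|^2\le2\E\|X\|^2$ for i.i.d.\ vectors, Eq.~\eqref{eq:self} gives
\begin{equation}\label{eq:iid}
\E\|\ba_{s,i}\|^2\le2\E\|\nabla\ell(\bx_s;\bz_i)\|^2\le4\alpha\E\ell(\bx_s;\bz_i)=4\alpha\E L_S(\bx_s).
\end{equation}
The equality holds because the data are i.i.d.\ and the indices are uniform, so the law of $(\bx_s,\bz_i)$ does not depend on $i$. Solve Eq.~\eqref{eq:absorb} for $D$, take expectations, and use Eq.~\eqref{eq:iid} and $\E L_S(\bx_0)=L(\bw_1)$. This proves Eq.~\eqref{eq:main}.

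Finally, take $T=mt$. Then $\bx_T=\bx_m^{t+1}$, and Eq.~\eqref{eq:lwy} follows from $16\le16e$ and $16(2+T/n)\le8e(4+T/n)$.
\end{proof}

\subsection{Discussion with Existing Work}
The proof in~\citep{lwy} splits the update into an SGD step and a correction. It then distinguishes whether the replaced example is sampled and applies Young's inequality with a parameter $p$. From that point on, each step multiplies the squared distance by $1+p/n$. The inner recursion is unrolled with these weights. The terms at the reference point are collected in a Lyapunov function, and the weighted coefficients are compared to obtain an outer recursion. That recursion is unrolled in turn, and $p$ is tuned.

Both proofs use coercivity, self-bounding and the uniform choice of the reference point. We sum before separating the replaced example from the others, so no weights arise. The uniform choice then takes the form of the count in Eq.~\eqref{eq:count}, and nothing has to be carried from one epoch to the next. This removes the splitting, both weighted recursions and the Lyapunov function. Because the count holds at every time $\tau$, inner iterates need no additional argument.

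Eq.~\eqref{eq:iid} keeps this shortcut from weakening the theorem. The corresponding estimate in~\citep{lwy} has $8\alpha$ in place of $4\alpha$. With that estimate, our coefficient of $T/n$ would be $32$, which exceeds $8e$.

\section{Excess Population Risk Analysis of SVRG}\label{sec:epr}
In this section the losses are nonnegative, convex and $\alpha$-smooth, and option~I is used. As in~\citep{lwy}, we assume that $L_S$ and $L$ have minimizers $\bw_S$ and $\bw^*$. For $\eta<1/(2\alpha)$ and $T\ge1$, put
\[
M:=\min\{1,\,2-4\alpha\eta\}>0,\qquad \bar\bx_T:=\frac1T\sum_{s<T}\bx_s.
\]

\subsection{Convergence Rates}
SVRG started at $\bw_S$ never moves. Comparing with this constant run recovers~\citep[Theorem~5.1]{lwy}. The way we use Eq.~\eqref{eq:bregman} is taken from that paper.

\begin{theorem}[Optimization error]\label{thm:opt}
Let $h_s:=L_S(\bx_s)-L_S(\bw_S)$. If $\eta<1/(2\alpha)$, then
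\[
\E_AL_S(\bar\bx_T)-L_S(\bw_S)\le\frac1T\sum_{s<T}\E_Ah_s
\le\frac{\|\bw_1-\bw_S\|^2+4\alpha m\eta^2h_0}{2M\eta T}.
\]
\end{theorem}
\begin{proof}
The first inequality is convexity. For the second, apply Lemma~\ref{lem:compare} with both datasets equal to $S$ and $\widetilde\bx_s\equiv\bw_S$. Average Eq.~\eqref{eq:bregman} over the examples, once for each order of the points $\bx_s,\bw_S$. As $\nabla L_S(\bw_S)=0$, this gives $q_s\le2\alpha h_s$ and $\langle\delta_s,\bar\ba_s\rangle\ge h_s+q_s/(2\alpha)$. Thus
\[
4\eta^2q_s-2\eta\langle\delta_s,\bar\ba_s\rangle
\le-2\eta h_s+2\eta\max\{0,4\alpha\eta-1\}h_s=-2M\eta h_s.
\]
Insert this and $q_0\le2\alpha h_0$ into Eq.~\eqref{eq:compare} with $\tau=T$, whose left side is nonnegative.
\end{proof}

\subsection{Excess Population Risk Bounds}
With $T=mt$, the next two statements are~\citep[Theorem~5.3 and Corollary~5.4]{lwy}, the first with explicit constants.

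\begin{theorem}[Excess population risk]\label{thm:epr}
Let $\eta<1/(2\alpha)$ and
\[
\xi:=\frac{\E\|\bw_1-\bw_S\|^2+4\alpha m\eta^2L(\bw_1)}{2M\eta T},\qquad R:=L(\bw^*)+\xi.
\]
Then for every $\gamma>0$,
\[
\E L(\bar\bx_T)-L(\bw^*)\le\xi+\frac{\alpha R}{\gamma}
+\frac{8\alpha(\alpha+\gamma)\eta^2}{n}\Big(mL(\bw_1)+\Big(2+\frac Tn\Big)TR\Big).
\]
\end{theorem}
\begin{proof}
Since $0\le\E L_S(\bw_S)\le L(\bw^*)$, Theorem~\ref{thm:opt} gives
$\E L_S(\bar\bx_T)\le\frac1T\sum_{s<T}\E L_S(\bx_s)\le R$.
By convexity of $\|\cdot\|^2$, the output $\bar\bx_T$ is on-average model $\epsilon$-stable with $\epsilon^2$ equal to the right side of Eq.~\eqref{eq:main}. Apply Lemma~\ref{lem:gen}.
\end{proof}

\begin{corollary}\label{cor:epr}
Let $T\asymp n$, $m\lesssim n$ and $\eta\asymp1/\sqrt{nL(\bw_1)}$ with $\eta<1/(2\alpha)$. Then
\[
\E L(\bar\bx_T)-L(\bw^*)\lesssim\sqrt{L(\bw_1)/n},
\]
where the implied constant may depend on $\alpha$, $M$ and a finite upper bound for $\E\|\bw_1-\bw_S\|^2$.
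\end{corollary}
\begin{proof}
Take $\gamma=\sqrt{nL(\bw_1)}\asymp1/\eta\gtrsim1$. Then $L(\bw^*)\le L(\bw_1)=\gamma^2/n$, so $\xi\lesssim\gamma/n$ and $R\lesssim\gamma^2/n$. Each of the three terms in Theorem~\ref{thm:epr} is $O(\gamma/n)$.
\end{proof}

\section{Extension to SAGA}\label{sec:saga}
SAGA~\citep{saga} keeps one reference point for each example. Let $r_j(s)$ be the last $k<s$ with $i_k=j$, or $0$ if there is none. Starting from $\bx_0=\bw_1$, the method sets
\[
\bx_{s+1}=\bx_s-\eta\Big(\nabla\ell(\bx_s;\bz_{i_s})-\nabla\ell(\bx_{r_{i_s}(s)};\bz_{i_s})
+\frac1n\sum_{j=1}^n\nabla\ell(\bx_{r_j(s)};\bz_j)\Big).
\]
The following statement contains the results of~\citep[Section~6]{lwy}.

\begin{theorem}[Stability, optimization error and excess risk]
Lemma~\ref{lem:compare}, Eq.~\eqref{eq:main}, Theorems~\ref{thm:opt} and~\ref{thm:epr}, and Corollary~\ref{cor:epr} hold for SAGA under the same hypotheses, with $m$ replaced by $n$.
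\end{theorem}
\begin{proof}
The correction is again centered, so Eq.~\eqref{eq:step} holds with $q_{r(s)}$ replaced by $\widehat q_s:=\frac1n\sum_j\|\ba_{r_j(s),j}\|^2$. Let $\theta=1-1/n$. The event that $j$ is drawn at step $k<s$ and not again before step $s$ has probability $\theta^{s-1-k}/n$. It is independent of $\ba_{k,j}$, which depends only on earlier draws. Hence
\[
\E_A\widehat q_s=\theta^sq_0+\frac1n\sum_{k<s}\theta^{s-1-k}\E_Aq_k,
\qquad\text{so}\qquad
\sum_{s<\tau}\E_A\widehat q_s\le nq_0+\sum_{k<\tau}\E_Aq_k.
\]
This is Eq.~\eqref{eq:count} with $m=n$, and the lemma follows. Beyond the lemma, the other proofs use only that the method treats the examples symmetrically and stays at $\bw_S$ when started there. Both are true of SAGA.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In SVRG and SAGA, the gradients at an iterate are reused once on average. Summing over the whole run turns this fact into a comparison inequality that gives both stability and convergence for convex losses. The proof needs the reference rule only through the count in Eq.~\eqref{eq:count}. It does not cover the variant of SVRG that always takes the last iterate as its reference point, since that iterate is reused $m$ times. That variant is also outside the theorem of~\citep{lwy}.

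\appendix
\section{Analysis under Strong Convexity}\label{app:sc}
Here SVRG uses option~II, $n\ge3$, and every $\ell(\cdot;\bz)$ is nonnegative, $\mu$-strongly convex and $\alpha$-smooth. The next theorem implies~\citep[Theorem~B.1]{lwy}. That result has twice our constants, $mt/n$ in place of $m/n$, and $1+c$ in place of $c$ in the step size condition. To express contraction between epochs we keep the quantity $Q_l$ of that paper, and derive its recursion directly from Eq.~\eqref{eq:step}.

\begin{theorem}[Stability bounds]\label{thm:sc}
Let $\bw_l$ and $\widetilde\bw_l$ be the reference points of the runs on $S$ and $S^{(i)}$. If $c:=m\eta\mu>2$ and $\eta\le\frac{n-2}{2\alpha c(n-1)}$, then for all $t\ge1$,
\[
\E\|\bw_{t+1}-\widetilde\bw_{t+1}\|^2\le\frac{4\alpha m\eta^2}{n}
\bigg(\frac{2L(\bw_1)}{(c-1)^t}+\Big(4+\frac mn\Big)\sum_{l=1}^t\frac{\E L_S(\bw_{l+1})}{(c-1)^{t-l}}\bigg).
\]
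\end{theorem}
\begin{proof}
Fix the data. Let $\Delta_l,\bb_{l,j},B_l$ be the quantities $\delta_s,\ba_{s,j},q_s$ formed from the pair $(\bw_l,\widetilde\bw_l)$, and put $Q_l:=\E_A[\|\Delta_l\|^2+2m\eta^2B_l]$. Eq.~\eqref{eq:step} concerns a single inner step, so it also holds under option~II. Sum it over epoch $l$ and discard the final squared distance. Since $\bw_{l+1}$ is a uniformly chosen iterate of this epoch,
\begin{equation}\label{eq:epoch}
\frac{2m\eta}{n}\sum_{j=1}^n\E_A\langle\Delta_{l+1},\bb_{l+1,j}\rangle\le Q_l+2m\eta^2\E_AB_{l+1}.
\end{equation}
Drop the index $l+1$ for a moment. For $j\ne i$, the product $\langle\Delta,\bb_j\rangle$ is at least $\mu\|\Delta\|^2$ and at least $\|\bb_j\|^2/\alpha$. Combine these bounds with weights $\frac n{n-1}$ and $\frac{n-2}{n-1}$, and use the step size condition. For $j=i$, use Young's inequality. We get
\begin{align*}
2\langle\Delta,\bb_j\rangle&\ge\frac{n\mu}{n-1}\|\Delta\|^2+2c\eta\|\bb_j\|^2\qquad(j\ne i),\\
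\frac{2m\eta}{n}\langle\Delta,\bb_i\rangle&\ge-\|\Delta\|^2-\frac{m^2\eta^2}{n^2}\|\bb_i\|^2.
\end{align*}
Substituting into Eq.~\eqref{eq:epoch} gives
\[
(c-1)Q_{l+1}\le Q_l+\frac{m\eta^2}{n}\Big(2c+\frac mn\Big)\E_A\|\bb_{l+1,i}\|^2.
\]
As $c>2$, we have $(2c+m/n)/(c-1)\le4+m/n$. Iterate from $Q_1=2m\eta^2\|\bb_{1,i}\|^2/n$ and take expectations over the data. The argument for Eq.~\eqref{eq:iid} gives $\E\|\bb_{l,i}\|^2\le4\alpha\E L_S(\bw_l)$, and the claim follows.
\end{proof}

\begin{corollary}
Let $\eta=1/(\mu n+18\alpha)$, $m=\lceil3/(\eta\mu)\rceil$ and $\kappa:=\alpha/(\mu n)$. Then for all $t\ge1$,
\[
\E L(\bw_{t+1})-L(\bw^*)\le\big(2^{-t}+137\kappa(1+\kappa)\big)L(\bw_1).
\]
\end{corollary}
\begin{proof}
Here $3\le c\le4$ and $\eta\le1/(18\alpha)$, so Theorem~\ref{thm:sc} applies. Put $\rho:=(1/c+2\alpha\eta)/(1-2\alpha\eta)$. Under the assumptions of this appendix, \citep[Theorem~1]{jz} states that if $\eta<1/(2\alpha)$ and $\rho<1$, then
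\[
\E_AL_S(\bw_{l+1})-L_S(\bw_S)\le\rho^l\big(L_S(\bw_1)-L_S(\bw_S)\big).
\]
Our parameters give $\rho\le1/2$. Thus $\E L_S(\bw_{l+1})$ is at most $L(\bw_1)$ and at most $L(\bw^*)+2^{-l}L(\bw_1)$. Since $\eta\le1/(\mu n)$ and $m\eta/n\le4/(\mu n)$, Theorem~\ref{thm:sc} yields
\[
\E\|\bw_{t+1}-\widetilde\bw_{t+1}\|^2
\le\alpha L(\bw_1)\Big(\frac{36m\eta^2}{n}+\frac{8m^2\eta^2}{n^2}\Big)
\le\frac{272\,\alpha L(\bw_1)}{(\mu n)^2}.
\]
Apply Lemma~\ref{lem:gen} with $\gamma=\mu n$.
\end{proof}

For $\mu n>1$ and $t\ge\log_2(\mu n)$, with $\alpha$ and $L(\bw_1)$ treated as constants, the excess risk is $O(1/(\mu n))$. This is~\citep[Corollary~B.4]{lwy} without the factor $\sqrt{\log_2(\mu n)}$.

\begin{thebibliography}{14}

\bibitem{be}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
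SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{des}
D.~Driggs, M.~J. Ehrhardt, and C.-B. Sch\"onlieb.
Accelerating variance-reduced stochastic gradient methods.
arXiv:1910.09494, 2019.

\bibitem{hrs}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem{hllm}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams.
Variance reduced stochastic gradient descent with neighbors.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{jz}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{lwy}
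Y.~Lei, Z.~Wang, and X.~Yuan.
Learning theory of the SVRG: Generalization and convergence analysis.
arXiv:2605.28513, 2026.

\bibitem{lwy2}
Y.~Lei, Z.~Wang, and X.~Yuan.
Stochastic gradient descent with momentum is algorithmically stable.
arXiv:2605.28517, 2026.

\bibitem{ly}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{nes}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{slb}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
arXiv:1109.2415, 2011.

\bibitem{sst}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{wlyz}
P.~Wang, Y.~Lei, Y.~Ying, and D.-X. Zhou.
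Stability and generalization for Markov chain stochastic gradient methods.
arXiv:2209.08005, 2022.

\bibitem{zhm}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra.
A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms.
arXiv:2602.05304, 2026.

\end{thebibliography}
\end{document}
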